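# PLANE ROTATIONS DECIDE THE WEAK CONVERGENCE OF PICARD TYPE METHODS WITH BOUNDEDLY MANY STAGES IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider algorithms that obtain $x_{n+1}$ from $x_n$ by applying powers of a mapping $T$ and taking convex combinations. The weights and powers are prescribed but otherwise arbitrary. Let $p_n(z)$ be the polynomial obtained by replacing $T$ with multiplication by $z$ in step $n$. Suppose that the number of stages per step is bounded. We prove that the algorithm converges weakly to a fixed point, for every nonexpansive self-mapping of a closed convex subset of a Hilbert space that has one, if and only if $\sum_n(1-|p_n(z)|)=\infty$ for every $z\ne1$ on the unit circle. The same condition suffices for asymptotically nonexpansive mappings under the usual summability assumption. For gradient projection algorithms with an $L$-Lipschitzian gradient and stepsizes $\lambda_n\in(0,2/L]$, the exact condition is $\sum_n(1-|p_n(1-\lambda_nL)|)=\infty$, with no bound on the number of stages. This is applied to split feasibility problems.

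*Mathematics Subject Classification.* 47J25, 47H09, 47A35, 90C25.

*Key words and phrases.* Picard type iterative methods, nonexpansive mappings, weak convergence, gradient projection method, split feasibility problems.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and consider the problem
$$\min_{x\in C}f(x),\tag{1.1}$$
where $f:H\to\mathbb R$ is convex and has an $L$-Lipschitzian gradient. For $0<\lambda\le2/L$, the mapping $P_C(I-\lambda\nabla f)$ is nonexpansive and its fixed points are the solutions of (1.1). The gradient projection algorithm [16, 23] is its Picard iteration.

The Picard iteration of a nonexpansive mapping $T$ need not converge, and many averaged variants have been proposed. Among them are the iterations of Mann, Kirk [15] and Ishikawa [14], the S-iteration [1], and the following algorithm of Gürsoy and Karakaya [13]:
$$z_n=(1-b_n)x_n+b_nTx_n,\qquad y_n=(1-a_n)Tx_n+a_nTz_n,\qquad x_{n+1}=Ty_n.\tag{1.2}$$
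Ertürk, Gürsoy, Ansari and Karakaya [11] proved that (1.2) converges weakly when $T$ has a fixed point and $a_n,b_n$ stay away from $0$ and $1$. They applied this to (1.1) and to split feasibility problems.

Such theorems are usually proved for one algorithm at a time. Reich [18] treated Mann's iteration under the condition $\sum a_n(1-a_n)=\infty$, and Tan and Xu [20] treated Ishikawa's. Schu [19] and Xu and Noor [22] studied algorithms that use $T^n$ in step $n$, for asymptotically nonexpansive $T$. This leaves a general question: *which algorithms of this kind converge, and for which parameters?*

We answer it for all algorithms that form $x_{n+1}$ from $x_n$ in boundedly many stages, each stage being a prescribed convex combination of iterates of earlier stages. If $T$ is a rotation of the plane, that is, multiplication by a complex number $z$ of modulus one, then step $n$ is multiplication by a number $p_n(z)$. The algorithm converges for all rotations, from every starting index, exactly when
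$$\sum_{n=0}^\infty\bigl(1-|p_n(z)|\bigr)=\infty\qquad\text{for all } z\ne1 \text{ with } |z|=1.\tag{R}$$
Theorem 3.1 shows that this test is necessary and sufficient for weak convergence for all nonexpansive mappings with a fixed point in Hilbert spaces. The weights may degenerate in any manner, and the powers may grow arbitrarily fast.

For unitary $T$, the sufficiency of (R) follows from the spectral theorem; see [4, 6] for related linear results. For nonlinear $T$, the usual method is to prove $\|x_n-Tx_n\|\to0$ and apply the demiclosedness principle. We neither use nor establish this property. We show instead that $x_n$ is nearly fixed by *some* power of $T$. This attaches a spectral measure to each weak cluster point. A convex Lyapunov function then compares the nonlinear algorithm with the linear one in the $L^2$ space of that measure.

Several ingredients are known. Nonexpansive mappings act isometrically on recurrent orbits, as Edelstein [9] observed. Obtaining a fixed point from Cesàro means is the idea of Baillon's ergodic theorem [3]. The weights of Mann's iteration are treated as probabilities in [8], and Step 2 below ends with a variant of an argument in [2]. To our knowledge, the general criterion and the Lyapunov function (3.9) are new.

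Section 2 defines the class of algorithms, and Section 3 proves the criterion. Section 4 gives the exact condition for gradient projection algorithms with variable stepsizes in $(0,2/L]$. Section 5 applies it to split feasibility problems.

## 2. Preliminaries

We use the following notation:

- $x_n\rightharpoonup x$ denotes weak convergence.
- $F_T$ is the fixed point set of $T$, and $T^0=I$.
- $P_C$ is the metric projection onto $C$.
- $\mathbb T$ is the unit circle in $\mathbb C$.

**Definition 2.1.** A *Picard type algorithm* has the form
$$u_{n,0}=x_n,\qquad u_{n,i}=\sum_{j<i}\sum_{k\ge0}\alpha^{(n)}_{ijk}\,T^ku_{n,j}\quad(1\le i\le q_n),\qquad x_{n+1}=u_{n,q_n}.\tag{2.1}$$
For each $n$ and $i$, the weights $\alpha^{(n)}_{ijk}$ are nonnegative, finitely many are nonzero, and their sum is $1$. They do not depend on $T$ or $x_0$. We call $q_n$ the *number of stages*, and we say that $k$ is *used* in step $n$ if some $\alpha^{(n)}_{ijk}$ is positive.

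The *symbol* of step $n$ is $p_n=p_{n,q_n}$, where
$$p_{n,0}=1,\qquad p_{n,i}(z)=\sum_{j,k}\alpha^{(n)}_{ijk}z^kp_{n,j}(z).$$
Its coefficients $\pi_n(m)$, $m\ge0$, are nonnegative and have sum $1$.

For example, (1.2) has three stages and symbol $z^2(1-a_nb_n+a_nb_nz)$.

**Definition 2.2.** A mapping $T:C\to C$ is *asymptotically nonexpansive* if there are numbers $\kappa_k\ge1$ with $\kappa_0=1$ and $\kappa_k\to1$ such that $T^k$ is $\kappa_k$-Lipschitzian for every $k$.

**Lemma 2.3** (Opial; see [5, 17]). *Let $F\subset H$ be nonempty. If $\lim\|x_n-w\|$ exists for each $w\in F$ and all weak cluster points of $\{x_n\}$ lie in $F$, then $\{x_n\}$ converges weakly to a point of $F$.*

**Lemma 2.4** (Herglotz; see [21]). *If the real matrix $(\gamma_{|s-t|})_{s,t\ge0}$ is positive semidefinite, then there is a finite positive measure $\nu$ on $\mathbb T$ with $\int z^j\,d\nu=\gamma_{|j|}$ for all $j\in\mathbb Z$.*

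**Lemma 2.5** ([5, Theorem 18.15]). *If $f:H\to\mathbb R$ is convex with a $1$-Lipschitzian gradient, then for all $u,v\in H$,*
$$\tfrac12\|\nabla f(u)-\nabla f(v)\|^2\le f(v)-f(u)-\langle\nabla f(u),v-u\rangle\le\tfrac12\|u-v\|^2.$$

**Lemma 2.6.** *Let $U$ be a linear operator on a real vector space $E$, let $\Psi:C\times E\to(-\infty,\infty]$ be convex, and let $\eta\ge0$. Suppose that*
$$\Psi(T^ku_{n,j},U^kr)\le\Psi(u_{n,j},r)+\eta$$
*for all $j$, all $r\in E$ and all $k$ used in step $n$. Then*
$$\Psi(x_{n+1},p_n(U)r)\le\Psi(x_n,r)+q_n\eta\qquad(r\in E).$$

*Proof.* Convexity and induction on $i$ give $\Psi(u_{n,i},p_{n,i}(U)r)\le\Psi(x_n,r)+i\eta$. □

## 3. A weak convergence criterion for Picard type iterative algorithms

**Theorem 3.1.** *For a Picard type algorithm with $q=\sup_nq_n<\infty$, the following statements are equivalent.*

(a) *Condition* (R) *holds.*

(b) *For every nonempty closed convex subset $C$ of a Hilbert space, every nonexpansive $T:C\to C$ with $F_T\ne\emptyset$, and every $x_0\in C$, the sequence* (2.1) *converges weakly to a fixed point of $T$.*

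(c) *The conclusion of* (b) *holds for every asymptotically nonexpansive $T:C\to C$ with $F_T\ne\emptyset$ and $\sum_n(\ell_n-1)<\infty$, where $\ell_n=\max\{\kappa_k:k\text{ is used in step }n\}$.*

*Proof.* Clearly (c) implies (b).

**(a) implies (c).** We may assume that $0\in F_T$. Put $\kappa=\sup_k\kappa_k$. For $w\in F_T$, induction gives $\|u_{n,i}-w\|\le\ell_n^i\|x_n-w\|$. Since $\prod\ell_n<\infty$,
$$\lim_{n\to\infty}\|x_n-w\|\ \text{ exists for all }w\in F_T.\tag{3.1}$$
In particular, all the points $u_{n,i}$ and $T^sx_n$ lie in a ball $\{\|u\|\le R\}$. Below, $c$ denotes constants independent of $n$. By Lemma 2.3, it suffices to show that every weak cluster point of $\{x_n\}$ is fixed by $T$.

*Step 1. Comparison with the Picard orbit of $x_n$.* Put
$$e_n=\sum_m\pi_n(m)\|x_{n+1}-T^mx_n\|^2,\qquad\sigma_n=1-\max_m\pi_n(m),$$
and let $m_n$ attain the maximum. We claim that
$$\sum_ne_n<\infty,\qquad\|x_{n+1}-T^{m_n}x_n\|\le c\,\sigma_n.\tag{3.2}$$

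Fix $n$ and omit it from the notation. Let $\pi^i(m)$ be the coefficients of the polynomial of stage $i$, with $\pi^i(m)=0$ for $m<0$. Then $\pi^i(m)=\sum_{j,k}\alpha_{ijk}\pi^j(m-k)$. We prove by induction that
$$d_i:=\sum_m\pi^i(m)\|u_i-T^mx\|^2\le i\bigl(\ell^{2i}\|x\|^2-\|u_i\|^2\bigr).\tag{3.3}$$
This is trivial for $i=0$. For $i\ge1$, the variance identity gives
$$v:=\sum_{j,k}\alpha_{ijk}\|u_i-T^ku_j\|^2=\sum_{j,k}\alpha_{ijk}\|T^ku_j\|^2-\|u_i\|^2\le\ell^2\sum_{j,k}\alpha_{ijk}\|u_j\|^2-\|u_i\|^2.$$
Put $b=\ell^{2(i-1)}\|x\|^2-\sum_{j,k}\alpha_{ijk}\|u_j\|^2\ge0$. The induction hypothesis gives $\sum_{j,k}\alpha_{ijk}d_j\le(i-1)b$. By the Minkowski and Cauchy–Schwarz inequalities,
$$d_i\le\bigl(\sqrt v+\ell\sqrt{(i-1)b}\,\bigr)^2\le i(v+\ell^2b),$$
which proves (3.3). Thus $e_n\le q(\ell_n^{2q}\|x_n\|^2-\|x_{n+1}\|^2)$, and the right side is summable.

A second induction gives, for all $m\ge0$,
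$$\|u_i-T^mx\|\le2\kappa\ell^i\|x\|\bigl(1-\pi^i(m)\bigr).$$
The case $i=0$ is clear. For the inductive step, bound $\|T^ku_j-T^mx\|$ by $\ell\|u_j-T^{m-k}x\|$ if $k\le m$, and by $2\kappa\ell^i\|x\|$ if $k>m$. Then average with the weights $\alpha_{ijk}$. Taking $m=m_n$ completes the proof of (3.2).

*Step 2. The iterates are nearly periodic points.* Define
$$\rho(u)=\inf_{k\ge1}\|u-T^ku\|,\qquad\rho_n=\rho(x_n).$$
We show that $\rho_n\to0$.

The function $\rho$ is $(1+\kappa)$-Lipschitzian. The mapping $T^{m_n}$ is a composition of at most $q$ powers used in step $n$, so $\rho(T^{m_n}x_n)\le\ell_n^q\rho_n$. Since $\{\rho_n\}$ is bounded, (3.2) gives
$$\rho_{n+1}\le\rho_n+c(\sigma_n+\ell_n-1).\tag{3.4}$$

Suppose that $\sigma_n>0$. By Markov's inequality, the exponents $m$ with $\|x_{n+1}-T^mx_n\|^2\le e_n/\sigma_n$ have total $\pi_n$-mass greater than $1-\sigma_n$. No single exponent has that much mass, so there are two such exponents $m<m'$. Therefore
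$$\rho_{n+1}\le\|x_{n+1}-T^{m'}x_n\|+\|T^{m'-m}T^mx_n-T^{m'-m}x_{n+1}\|\le(1+\kappa)\sqrt{e_n/\sigma_n}.$$
It follows that $\sum\sigma_n\rho_{n+1}^2<\infty$. On the other hand, $1-|p_n(z)|\le2\sigma_n$ on $\mathbb T$, so (R) implies $\sum\sigma_n=\infty$.

Fix $\varepsilon>0$. For large $n$, let $N\le n$ be the largest index with $\sum_{j=N}^n\sigma_j\ge\varepsilon$. Then $N\to\infty$ as $n\to\infty$. Choose $j\in[N,n]$ with $\rho_{j+1}$ minimal, and apply (3.4) from $j+1$ to $n$. This gives
$$\rho_{n+1}\le\Bigl(\frac1\varepsilon\sum_{j\ge N}\sigma_j\rho_{j+1}^2\Bigr)^{1/2}+c\varepsilon+c\sum_{j\ge N}(\ell_j-1).$$
Hence $\limsup\rho_n\le c\varepsilon$, and so $\rho_n\to0$.

*Step 3. The spectral measure of a weak cluster point.* We have $\|u-T^{ik}u\|\le i\kappa\|u-T^ku\|$. By Step 2, we can therefore choose integers $k_n\to\infty$ with $\|x_n-T^{k_n}x_n\|\to0$. For fixed $s,t\ge0$, replacing $x_n$ by $T^{k_n}x_n$ on the left sides gives
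$$\|T^{s+1}x_n-T^{t+1}x_n\|\le\kappa_{k_n+1}\|T^sx_n-T^tx_n\|+o(1),$$
$$\|T^sx_n-T^tx_n\|\le\kappa_{k_n-1}\|T^{s+1}x_n-T^{t+1}x_n\|+o(1).$$
The same inequalities hold with any $w\in F_T$, in particular $w=0$, in place of both $T^tx_n$ and $T^{t+1}x_n$. By polarization,
$$\langle T^{s+1}x_n,T^{t+1}x_n\rangle-\langle T^sx_n,T^tx_n\rangle\to0,\tag{3.5}$$
$$\langle T^{s+1}x_n-T^sx_n,w\rangle\to0\qquad(w\in F_T).\tag{3.6}$$

Let $x_{n_i}\rightharpoonup y$. By a diagonal argument and (3.5), we may assume that, for all $s,t\ge0$,
$$T^sx_{n_i}\rightharpoonup y_s\in C,\qquad\langle T^sx_{n_i},T^tx_{n_i}\rangle\to\gamma_{|s-t|}.$$
Here $y_0=y$. Let $\nu$ be given by Lemma 2.4, and let $E$ be the closure in $L^2(\nu)$ of the polynomials with real coefficients. Then $E$ is a real Hilbert space, and multiplication by $z$ is a linear isometry of $E$ into itself.

For finitely many real numbers $\beta_s$, weak lower semicontinuity of the norm gives
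$$\Bigl\|\sum\beta_sy_s\Bigr\|\le\lim_i\Bigl\|\sum\beta_sT^sx_{n_i}\Bigr\|=\Bigl\|\sum\beta_sz^s\Bigr\|_E.$$
Hence there is a linear operator $J:E\to H$ with $\|J\|\le1$ and $Jz^s=y_s$.

Let $K$ be the closed convex hull of $\{1,z,z^2,\dots\}$ in $E$. It is bounded, $zK\subset K$, and $J(K)\subset C$. Let $\chi$ be the indicator function of the point $1\in\mathbb T$. It is the limit in $E$ of $(1+z+\dots+z^{m-1})/m$, so $\chi\in K$. Every $\xi\in K$ satisfies
$$\chi\cdot(\xi-\chi)=0\quad\nu\text{-a.e.},\qquad\text{and hence}\qquad\langle\chi,\xi-\chi\rangle=0.\tag{3.7}$$

For $u\in C$ with $\|u\|\le R$ we have
$$\|T^ku-T^{s+k}x_{n_i}\|^2\le\|u-T^sx_{n_i}\|^2+4R^2(\kappa_k^2-1).$$
Expand both squares and let $i\to\infty$. The squared norms of $T^{s+k}x_{n_i}$ and $T^sx_{n_i}$ both tend to $\gamma_0$ and cancel. Taking convex combinations over $s$ and limits, we obtain
$$\|T^ku\|^2-2\langle T^ku,J(z^k\xi)\rangle\le\|u\|^2-2\langle u,J\xi\rangle+4R^2(\kappa_k^2-1)\qquad(\xi\in K).\tag{3.8}$$

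Put $\bar y=J\chi$. Since $z\chi=\chi$, the choice $u=\bar y$, $\xi=\chi$ in (3.8) gives $\|T^k\bar y-\bar y\|^2\le4R^2(\kappa_k^2-1)\to0$. As $T$ is continuous, $\bar y\in F_T$. It remains to prove that $y=\bar y$.

*Step 4. A convex Lyapunov function.* For $u\in C$ and $r\in E$, define
$$\Psi(u,r)=2\|u\|^2+2\|r\|^2+\min_{\xi\in K}\bigl(\|\xi\|^2-2\langle J^*u+r,\xi\rangle\bigr).\tag{3.9}$$
Equivalently,
$$\Psi(u,r)=\bigl[2\|u\|^2+2\|r\|^2-\|J^*u+r\|^2\bigr]+\operatorname{dist}(J^*u+r,K)^2.$$
The bracket is a nonnegative quadratic form because $\|J\|\le1$. Thus $\Psi$ is nonnegative and convex.

If $\xi$ attains the minimum for $(u,r)$, use $z^k\xi$ as a competitor for $(T^ku,z^kr)$. From (3.8) and $\|T^ku\|\le\kappa_k\|u\|$ we get
$$\Psi(T^ku,z^kr)\le\Psi(u,r)+5R^2(\kappa_k^2-1)\qquad(\|u\|\le R,\ r\in E).$$
Put $\Pi_{N,M}=\prod_{n=N}^{M-1}p_n$ and $\tau_N=5qR^2\sum_{n\ge N}(\ell_n^2-1)$, so that $\tau_N\to0$. Lemma 2.6 yields
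$$\Psi(x_M,\Pi_{N,M}\,r)\le\Psi(x_N,r)+\tau_N\qquad(M>N,\ r\in E).\tag{3.10}$$
The choice $r=0$ shows that $\Psi(x_n,0)$ has a finite limit $\Psi_\infty$.

The minimum defining $\Psi(x_N,0)$ is attained at $\xi_N=P_KJ^*x_N$. Take $r=\frac12(\xi_N-\chi)$. By (R), $\Pi_{N,M}(z)\to0$ as $M\to\infty$ for every $z\in\mathbb T\setminus\{1\}$, while $|\Pi_{N,M}|\le1$ on $\mathbb T$. By (3.7) and dominated convergence, $\|\Pi_{N,M}\,r\|\to0$. Since $K$ is bounded, the left side of (3.10) tends to $\Psi_\infty$.

On the right side, use $\xi_N$ as a competitor and apply (3.7). We obtain
$$\Psi_\infty\le\Psi(x_N,0)+2\|r\|^2-2\langle r,\xi_N\rangle+\tau_N=\Psi(x_N,0)-\tfrac12\|\xi_N-\chi\|^2+\tau_N.$$
Consequently $\xi_N\to\chi$ in norm.

Since $1\in K$, the projection inequality gives $\langle J^*x_n-\xi_n,1-\xi_n\rangle\le0$. Passing to the limit along $\{n_i\}$ and using (3.7), we find
$$\langle y,y-\bar y\rangle\le0.$$
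By (3.6) with $w=\bar y$, we have $\langle y_s,\bar y\rangle=\langle y,\bar y\rangle$ for all $s$. The point $\bar y$ is the limit of the Cesàro means of $\{y_s\}$, so $\langle\bar y,y-\bar y\rangle=0$. Subtracting gives $\|y-\bar y\|^2\le0$. Thus $y\in F_T$, and (c) follows.

**(b) implies (a).** Suppose that $\sum(1-|p_n(z)|)<\infty$ for some $z\in\mathbb T\setminus\{1\}$. If no $p_n(z)$ vanishes, rotation by $z$ contradicts (b). The following perturbation covers all cases.

Let $C=\{(w,s)\in\mathbb C\times\mathbb R:|w|\le1,\ 0\le s\le1\}$, let $0<\tau<1/8$, and put
$$T(w,s)=\bigl((1-\tau s^2)zw,\ s/2\bigr).$$
For $A,B\ge0$, the Cauchy–Schwarz inequality gives
$$\bigl((1-\tau s^2)A+2\tau sB\bigr)^2\le(1-\tau s^2)A^2+4\tau B^2.$$
Hence the derivative of $T$ has norm at most $1$ on $C$. So $T:C\to C$ is nonexpansive, and $F_T=\{0\}$.

Start at $(1,1)$ and write $x_n=(w_n,s_n)$. Then $u_{n,i}=(c_{n,i}w_n,s_{n,i})$, where:

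- $s_{n,i}>0$ does not depend on $\tau$;
- $c_{n,i}$ is a polynomial in $\tau$ of degree $d=\deg p_{n,i}$, whose leading coefficient is a positive multiple of $(-z)^d$;
- $|c_{n,i}|\le1$ and $|c_{n,i}-p_{n,i}(z)|\le2\tau(s_n-s_{n,i})$.

These properties hold for $i=0$. They are preserved by convex combinations, and also by an application of $T$, because $\tau s^2\le2\tau(s-s/2)$.

Choose $\tau$ outside the countable set of zeros of the polynomials $c_n=c_{n,q_n}$. Then $c_n\ne0$ for all $n$ and $\sum(1-|c_n|)<\infty$. Hence $|w_n|$ has a positive limit, contrary to (b). □

To apply the theorem, note that $1-|p_n|$ may be replaced in (R) by
$$1-|p_n(z)|^2=\sum_{j\ge1}\omega_n(j)\,|1-z^j|^2,\qquad\omega_n(j)=\sum_m\pi_n(m)\pi_n(m+j).\tag{3.11}$$

**Corollary 3.2.** *If both $q_n$ and $\deg p_n$ are bounded, then the statements of Theorem 3.1 hold if and only if the set $\{j\ge1:\sum_n\omega_n(j)=\infty\}$ is nonempty and has greatest common divisor $1$.*

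*Proof.* By (3.11), the series in (R) converges at $z$ exactly when $z^j=1$ for every $j$ in this set. □

For the algorithms in Table 1, the condition becomes $\sum c_n(1-c_n)=\infty$. The first row recovers Reich's condition [18].

| Algorithm | $p_n(z)$ | $c_n$ |
|---|---|---|
| Mann | $1-a_n+a_nz$ | $a_n$ |
| Ishikawa | $1-a_n+a_n(1-b_n)z+a_nb_nz^2$ | $a_n(1-b_n)$ |
| S-iteration | $z(1-a_nb_n+a_nb_nz)$ | $a_nb_n$ |
| Algorithm (1.2) | $z^2(1-a_nb_n+a_nb_nz)$ | $a_nb_n$ |

TABLE 1. Symbols of some classical algorithms, with outer weight $a_n$ and inner weight $b_n$.

For unbounded powers, the answer depends on the arithmetic of the exponents. Formula (3.11) gives the following.

**Corollary 3.3.** *Let $a_n\in[0,1]$ and let $k_n\ge0$ be integers. The algorithm*
$$x_{n+1}=(1-a_n)x_n+a_nT^{k_n}x_n$$
*satisfies the statements of Theorem 3.1 if and only if $\sum a_n(1-a_n)|1-z^{k_n}|^2=\infty$ for all $z\in\mathbb T\setminus\{1\}$.*

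**Example 3.4.** Take $k_n=n$, which is Schu's iteration. The theorem in [19] assumes that $a_n$ stays away from $0$ and $1$. Since $|1-z|\le|1-z^n|+|1-z^{n+1}|$, in Hilbert spaces it suffices that $a_n(1-a_n)$ be nonincreasing and not summable. Monotonicity cannot simply be omitted: take $a_n=0$ for odd $n$, $a_n=\frac12$ for even $n$, and $z=-1$.

**Example 3.5.** Take $a_n=\frac12$, $k_0=1$ and $k_{n+1}=g_nk_n+1$, with integers $g_n\ge2$. Then the statements of Theorem 3.1 hold if and only if $\sum g_n^{-2}=\infty$. The argument is of the type used in [10].

We have $|1-z|\le|1-z^{k_{n+1}}|+g_n|1-z^{k_n}|$. If $\sum|1-z^{k_n}|^2<\infty$ for some $z\ne1$, then $|1-z^{k_n}|\ge|1-z|/(2g_n)$ for large $n$. Hence $\sum g_n^{-2}<\infty$.

Conversely, let $\theta_1=1/k_1$, and let $\theta_{n+1}$ be a multiple of $1/k_{n+1}$ nearest to $\theta_n$. Then $\theta_n\to\theta\in(0,1)$ and $|\theta-\theta_n|\le1/k_{n+1}$. For $z=e^{2\pi i\theta}$ and $n\ge1$, this gives $|1-z^{k_n}|\le2\pi/g_n$. So (R) fails if $\sum g_n^{-2}<\infty$.

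## 4. Gradient projection algorithms for convex minimization problems

Let $S$ be the solution set of (1.1), and put $T_\lambda=P_C(I-\lambda\nabla f)$. Consider the algorithm
$$u_{n,0}=x_n,\qquad u_{n,i}=\sum_{j,k}\alpha^{(n)}_{ijk}\,T_{\lambda_n}^ku_{n,j},\qquad x_{n+1}=u_{n,q_n}.\tag{4.1}$$
The mapping now changes with $n$, so a theorem about a single mapping does not apply directly. The method of convex Lyapunov functions still does, and here it needs no bound on $q_n$.

**Theorem 4.1.** *Let $L>0$ and $\lambda_n\in(0,2/L]$, and let the weights be as in Definition 2.1. The following statements are equivalent.*

(a) $\sum_n\bigl(1-|p_n(1-\lambda_nL)|\bigr)=\infty$.

(b) *For every Hilbert space $H$, every closed convex $C\subset H$, every convex $f:H\to\mathbb R$ with an $L$-Lipschitzian gradient and $S\ne\emptyset$, and every $x_0\in C$, the sequence* (4.1) *converges weakly to a point of $S$.*

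*Proof.* We may assume that $L=1$.

**(a) implies (b).** Normalize $\min_Cf=0$. By Lemma 2.5 and the optimality condition, $\nabla f$ has a constant value $g$ on $S$, and $\varphi(u)=\langle g,u-s\rangle$ does not depend on $s\in S$. Moreover, $\varphi\ge0$ on $C$. Put
$$Gu=\nabla f(u)-g,\qquad m(u)=u-Gu,$$
$$h(u)=f(u)-\varphi(u)-\tfrac12\|Gu\|^2,\qquad D_s(u)=\langle Gu,m(u)-s\rangle.$$
Lemma 2.5, applied to $f-\varphi$, gives
$$h(w)\ge h(u)+\langle Gu,m(w)-m(u)\rangle,\qquad0\le(f-\varphi)(m(u))\le h(u)\le D_s(u).\tag{4.2}$$
It also implies that $T_\lambda$ is nonexpansive for $0<\lambda\le2$.

Let $u\in C$, $0<\lambda\le2$, $v=T_\lambda u$ and $d=u-\lambda\nabla f(u)-v$. Then $\langle d,w-v\rangle\le0$ for all $w\in C$. Expanding squares gives, for $s\in S$,
$$\begin{aligned}\|u-s\|^2-\|v-s\|^2={}&2\lambda D_s(u)+\lambda(2-\lambda)\|Gu\|^2+\|u-\lambda Gu-v\|^2\\&+2\lambda\varphi(v)+2\langle d,v-s\rangle.\end{aligned}\tag{4.3}$$
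All five terms are nonnegative. Also, Lemma 2.5 and the inequality $\langle\nabla f(u),u-v\rangle\ge\frac12\|u-v\|^2$ give
$$f(u)-f(v)\ge\tfrac12\|m(u)-m(v)\|^2.\tag{4.4}$$
Fix $s\in S$ and put $V(u)=\|u-s\|^2+f(u)$. By Lemma 2.6, both $\|x_n-s\|$ and $V(x_n)$ are nonincreasing. By Lemma 2.3, it suffices to show that every weak cluster point lies in $S$.

*Step 1. There are $u_n\in C$ and $\mu_n\in(0,2]$ such that*
$$u_n-x_n\to0,\qquad\frac{V(u_n)-V(T_{\mu_n}u_n)}{\mu_n}\to0.\tag{4.5}$$

The set $B=\{u\in C:\|u-s\|\le\|x_0-s\|\}$ is invariant under every $T_\lambda$ with $0<\lambda\le2$. Let $\Gamma\ge1$ bound $\|\nabla f\|$ on $B$, so that $\|u-T_\lambda u\|\le\lambda\Gamma$ there. Suppose that, for some $\varepsilon\in(0,1)$ and some $n$,
$$V(u)-V(T_\lambda u)\ge\varepsilon\lambda\quad\text{whenever }u\in B,\ \|u-x_n\|<\varepsilon,\ 0<\lambda\le2.\tag{4.6}$$
Put $c=\varepsilon/\Gamma$. Let $\psi(t)=t-t^2/(2\varepsilon)$ for $0\le t\le\varepsilon$, and $\psi(t)=\varepsilon/2$ for $t\ge\varepsilon$. Since $t^2+c\psi(t)$ is convex and nondecreasing, the function
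$$V_1(u)=V(u)+c\psi(\|u-x_n\|)$$
is convex. Hence so is the set
$$Z=\Bigl\{(u,r)\in B\times[-1,1]:\ V_1(u)\le V(x_n),\quad V(u)+\tfrac{c\varepsilon}4(1-r)\le V(x_n)\Bigr\}.$$

This set is invariant under $(u,r)\mapsto(T_\lambda u,(1-\lambda)r)$. If $\|u-x_n\|<\varepsilon$, the decrease (4.6) covers the increase of either added term. If $\|u-x_n\|\ge\varepsilon$, then $\psi$ is already maximal, and $V(T_\lambda u)\le V(x_n)-c\varepsilon/2$.

Since $(x_n,1)\in Z$, Lemma 2.6, applied to the convex indicator function of $Z$, gives
$$\Bigl(x_M,\ \prod_{j=n}^{M-1}p_j(1-\lambda_j)\Bigr)\in Z\qquad(M>n).$$
The product tends to $0$ by (a). Thus $V(x_n)-\lim_MV(x_M)\ge c\varepsilon/4$. For each $\varepsilon$, this is possible for only finitely many $n$, which proves (4.5).

*Step 2. The structure of a weak cluster point.* Put $v_n=T_{\mu_n}u_n$. By (4.3)–(4.5),
$$D_s(u_n)\to0,\qquad v_n=u_n-2Gu_n+o(1),\qquad\varphi(v_n)\to0,$$
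$$f(u_n)-f(v_n)\to0,\qquad m(u_n)-m(v_n)\to0.$$
The first relation gives $D_s(x_n)\to0$. Since $s\in S$ was arbitrary, we have $D_{s'}(x_n)\to0$, and hence $D_{s'}(u_n)\to0$, for every $s'\in S$.

The relations above also give $Gv_n=-Gu_n+o(1)$. By (4.2), $h(u_n)\to0$ and $h(v_n)\to0$. As $f=\varphi+h+\frac12\|G\|^2$, it follows that $\varphi(u_n)\to0$.

Let $x_{n_i}\rightharpoonup y$. We may assume that $Gu_{n_i}\rightharpoonup\gamma$. Put $\bar y=y-\gamma$. The points $\bar y\pm\gamma$ are the weak limits of $u_{n_i}$ and $v_{n_i}$, so they belong to $C$ and $\varphi$ vanishes at both. In particular, $\langle g,\gamma\rangle=0$. Since $m(u_{n_i})\rightharpoonup\bar y$, the second part of (4.2) and weak lower semicontinuity give $f(\bar y)=0$. Thus $\bar y\in S$.

Now apply the first part of (4.2) with $u=u_{n_i}$ and with $u=v_{n_i}$. Using $D_{\bar y}(u_n)\to0$, we obtain
$$|\langle\gamma,m(w)-\bar y\rangle|\le h(w)\le D_{\bar y}(w)\qquad(w\in H).\tag{4.7}$$

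*Step 3. Conclusion.* For $u,v,d$ as in (4.3),
$$\langle v-\bar y,\gamma\rangle=(1-\lambda)\langle u-\bar y,\gamma\rangle+\lambda\langle m(u)-\bar y,\gamma\rangle-\langle d,\gamma\rangle.$$
Since $\bar y\pm\gamma\in C$, we have $|\langle d,\gamma\rangle|\le\langle d,v-\bar y\rangle$. Together with (4.3) and (4.7), this shows that the convex function
$$\Phi(u,r)=\|u-\bar y\|^2+2\,|\langle u-\bar y,\gamma\rangle-r|$$
satisfies $\Phi(T_\lambda u,(1-\lambda)r)\le\Phi(u,r)$.

Apply Lemma 2.6 from index $N$, with $r=\langle x_N-\bar y,\gamma\rangle$, and let the final index tend to infinity along $\{n_i\}$. By (a),
$$2\|\gamma\|^2\le\|x_N-\bar y\|^2-\lim_n\|x_n-\bar y\|^2.$$
Letting $N\to\infty$ gives $\gamma=0$. Therefore $y=\bar y\in S$.

**(b) implies (a).** Suppose that the series converges, and choose $N$ such that $p_n(1-\lambda_n)\ne0$ for $n\ge N$. Take $H=C=\mathbb R$ and $f'(u)=\max\{-1,\min\{u,1\}\}$, so that $S=\{0\}$. The difference $x_N-x_0$ is a bounded continuous function of $x_0$, so some $x_0$ gives $x_N=1$. On $[-1,1]$ we have $T_\lambda u=(1-\lambda)u$. Hence $|x_M|=\prod_{n=N}^{M-1}|p_n(1-\lambda_n)|$ has a positive limit. □

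The next corollary gives the exact convergence condition, in the setting of Theorem 4.1, for the gradient projection algorithm proposed in [11].

**Corollary 4.2.** *Let $a_n,b_n\in[0,1]$, $c_n=a_nb_n$ and $t_n=\lambda_nL\in(0,2]$. Algorithm* (1.2), *with $T_{\lambda_n}$ in place of $T$, has property* (b) *of Theorem 4.1 if and only if*
$$\sum_n\bigl[t_n(2-t_n)+t_n^2c_n(1-c_n)\bigr]=\infty.\tag{4.8}$$

*Proof.* We have $|p_n(1-t_n)|=(1-t_n)^2|1-c_nt_n|$, and both factors lie in $[0,1]$. So $1-|p_n(1-t_n)|$ is comparable, up to absolute constants, to
$$t_n(2-t_n)+c_nt_n(2-c_nt_n)=(1+c_n)t_n(2-t_n)+t_n^2c_n(1-c_n).\qquad\square$$

For example, (4.8) holds for $\lambda_n=2/L$ and $a_nb_n=1/(n+2)$. With the same stepsize, the plain gradient projection algorithm oscillates on $f(x)=Lx^2/2$.

## 5. Algorithms for split feasibility problems

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of Hilbert spaces, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. The split feasibility problem asks for
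$$x\in C\quad\text{with}\quad Ax\in Q.\tag{5.1}$$
Byrne's CQ algorithm [7] iterates the mapping
$$T_\lambda=P_C\bigl(I-\lambda A^*(I-P_Q)A\bigr).\tag{5.2}$$

**Theorem 5.1.** *Suppose that* (5.1) *is solvable, that $0<\lambda_n\le2/\|A\|^2$, and that*
$$\sum_n\bigl(1-|p_n(1-\lambda_n\|A\|^2)|\bigr)=\infty.$$
*Then every sequence generated by* (4.1) *with the mappings* (5.2) *converges weakly to a solution of* (5.1).

*If the series converges, then the algorithm, started at any sufficiently large index, fails to converge to a solution for some solvable problem with the same value of $\|A\|$.*

*Proof.* The function $f(x)=\frac12\|Ax-P_QAx\|^2$ is convex, and its gradient $A^*(I-P_Q)A$ is $\|A\|^2$-Lipschitzian. Its minimizers on $C$ are the solutions of (5.1), so Theorem 4.1 applies.

For the converse, take $H_1=H_2=C=\mathbb R$ and $Q=\{0\}$. Step $n$ is then multiplication by $p_n(1-\lambda_n\|A\|^2)$. Start at the point $1$, after the last index at which this number vanishes. □

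## Conclusions

For Picard type algorithms with boundedly many stages, weak convergence for all nonexpansive mappings with a fixed point in Hilbert spaces is equivalent to the scalar condition (R). For gradient projection algorithms with stepsizes in $(0,2/L]$, a single series decides convergence, whatever the number of stages.

In general, weak convergence cannot be replaced by strong convergence [12]. Algorithms with anchors or inertial terms are outside the class treated here. Two questions are left open: whether Theorem 3.1 holds for nonexpansive mappings without a bound on the number of stages, and whether its hypotheses always imply $\|x_n-Tx_n\|\to0$.
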